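\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}\def\F{\mathbb{F}}\def\E{\mathbb{E}}\def\one{\mathbf{1}}
\def\bA{\bm{A}}\def\bB{\bm{B}}\def\bG{\bm{G}}\def\bM{\bm{M}}\def\bN{\bm{N}}
\def\bP{\bm{P}}\def\bR{\bm{R}}\def\bT{\bm{T}}\def\bU{\bm{U}}\def\bV{\bm{V}}
\def\bX{\bm{X}}\def\bY{\bm{Y}}\def\bZ{\bm{Z}}\def\bu{\bm{u}}
\def\oM{\overline{\bm M}}\def\oN{\overline{\bm N}}\def\hM{\widehat{\bm M}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Minimax Limit of Symmetric Matrix Completion\\ with ReLU Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Wang, Huang, Qu, and Balzano showed that a positive semi-definite (PSD) matrix of rank $r$ is determined by its non-negative entries when the rows of its factor are suitably spread over all $2^r$ orthants. We determine what can be recovered without such an assumption. Using quadrics over finite fields, we construct about $r$ nearly orthogonal PSD matrices of rank $r$ that have the same signs and the same non-negative entries. They are perfectly incoherent, they have condition number $9$, and their common observed set is an expander of density about $1/2$. We then prove that the minimax relative squared Frobenius error over $n\times n$ PSD matrices of rank at most $r$ is $1-\Theta(r^{-1/3}+n^{-1/4})$. If $n\ge r^{4/3}$ and the condition number is at most $\kappa$, where $1\ll\kappa\ll r^{1/3}$, the minimax error is $1-(5+o(1))r^{-1/3}$, and a closed-form spectral imputation attains it. With no bound on the condition number, the constant lies between $4.4$ and $5$. Filling the missing entries with zeros gives the constant $2$.
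\end{abstract}

\section{Introduction}\label{sec:intro}

In low-rank matrix completion (MC), one estimates a matrix of small rank from some of its entries. The classical theory draws the observed set independently of the matrix and requires the matrix to be incoherent \cite{CR09}. In many data sets, however, whether an entry is recorded depends on its value. A basic model of this effect is ReLU sampling, which reveals exactly the non-negative entries.

Liu et al.\ \cite{LWHQB24} studied this model for a symmetric positive semi-definite (PSD) matrix $\bM^\star=\bU^\star\bU^{\star T}$ with $\bU^\star\in\R^{n\times r}$. They proved that every global minimizer of the factored least-squares objective recovers $\bM^\star$, and they extended the guarantee to small noise. Their hypotheses differ from the classical ones. Their first theorem needs $r$ independent rows of $\bU^\star$ in each orthant of $\R^r$, which forces $n\ge r2^r$. Their noisy theorem needs a cover by fully observed principal submatrices of rank $r$.

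It is natural to hope that these hypotheses can be exchanged for incoherence and a bounded condition number, at least if approximate recovery is enough. Positive semi-definiteness gives grounds for this hope. The entries of a PSD matrix have a non-negative sum, and so do their cubes. ReLU sampling therefore always reveals at least half of $\sum_{i,j}|m^\star_{ij}|$ and at least half of $\sum_{i,j}|m^\star_{ij}|^3$. One might expect that a constant fraction of the \emph{energy} $\sum_{i,j}|m^\star_{ij}|^2$ can always be recovered too, as it can when half of the entries are sampled at random. We show that this is false, and we find the correct fraction.

\subsection{Our Contributions}

Our first result is an explicit family of nearly orthogonal PSD matrices that ReLU sampling cannot tell apart (Theorem~\ref{thm:example}). The matrices are perfectly incoherent and well conditioned. Their common observed set is a dense expander, and for large $n$ this same set determines almost every PSD matrix of the same rank. Nevertheless, no estimator recovers more than an $O(r^{-1/3})$ fraction of the energy of all members of the family. Hence the hypotheses of \cite{LWHQB24} cannot be replaced by incoherence and bounded condition number, even to guarantee a relative error of $0.99$.

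We then show that this family is the worst case. The recoverable fraction has order $r^{-1/3}+n^{-1/4}$ for all $n$ and $r$ (Theorem~\ref{thm:rate}). Over a wide range of condition numbers it equals $(5+o(1))r^{-1/3}$, and an estimator that uses one eigendecomposition attains this value (Theorem~\ref{thm:sharp}). For arbitrary condition numbers we place the constant between $4.4$ and $5$ (Theorem~\ref{thm:free}); we have not closed this gap. We also show that a PSD matrix that fits all observed entries and all signs has worst-case relative squared error of order $r^{1/4}$ (Proposition~\ref{prop:fit}).

\subsection{Literature Review}

We discuss three lines of related work.

\paragraph{Entry-dependent sampling.} Besides the results described above, Liu et al.\ \cite{LWHQB24} proved local geodesic strong convexity of their objective and verified their assumptions for Gaussian factors with $r=O(\log n)$. Naik et al.\ \cite{NTTB22} compared algorithms empirically. Mazumdar and Rawat \cite{MR18} analyzed a model in which a random bias is added before the ReLU. A related literature looks for a low-rank matrix with a prescribed positive part \cite{Saul22,GPS25,SHBSH26}, with an emphasis on algorithms and on the existence of such matrices. We are not aware of an earlier determination of the minimax error under noiseless ReLU sampling.

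\paragraph{Deterministic sampling.} Bishop and Yu \cite{BY14} complete PSD matrices from overlapping principal submatrices. Bhojanapalli and Jain \cite{BJ14} use observed sets whose spectral gap is large in terms of $r$, together with a strengthened form of incoherence. Foucart et al.\ \cite{FNPPW21} bound a weighted error adapted to the observed set. A lower bound for ReLU sampling faces a constraint that is absent from these settings: the observed set must be the sign pattern of every matrix in the hard family.

\paragraph{PSD matrices with a small positive part.} The closest earlier example is due to Goldberg and Shaked-Monderer \cite{GS14}. They used generalized quadrangles to show that a PSD matrix and an entrywise non-negative matrix can make an angle close to $\pi$. In our language, the positive entries of their PSD matrices carry only $(2+o(1))r^{-1/3}$ of the energy. This shows that zero filling can fail. However, the negative entries of those matrices are all equal, so filling with a suitable constant recovers them exactly. Our construction must also hide the \emph{positions} of the large negative entries, without increasing the rank to leading order.

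Elphick and Linz \cite{EL24} used the same graphs to separate the positive and negative square energies of a graph. Zhang \cite{Zhang24} proved that their ratio $n^{1/4}$ is optimal up to a constant, using a triangle-counting argument of R\"aty, Sudakov, and Tomon \cite{RST23}. Our $n^{-1/4}$ bound for zero filling is a weighted, dual form of Zhang's bound, and our Lemma~\ref{lem:triangle} refines the triangle-counting idea. Our use of entrywise powers follows the linear programming method for spherical codes \cite{DGS77}. The building block of our example is an eigenprojection of the classical affine polar graph $VO_4^-(q)$ \cite{BVM22}.

\paragraph{Notation.} For a matrix $\bA$ with entries $a_{ij}$, the spectral, Frobenius, and Schatten-$3$ norms are $\|\bA\|$, $\|\bA\|_F$, and $\|\bA\|_{S_3}$. The matrix $\bA_\Omega$ agrees with $\bA$ on $\Omega$ and is zero elsewhere. We write $\circ$ for the entrywise product, $\succeq$ for the PSD order, and $t_\pm=\max\{\pm t,0\}$. The condition number of a PSD matrix is the ratio of its largest eigenvalue to its smallest non-zero eigenvalue. An $n\times n$ PSD matrix of rank $r$ is $\mu$-incoherent if the orthogonal projection onto its range has all diagonal entries at most $\mu r/n$. The best possible value is $\mu=1$.

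\section{Problem Formulation}\label{sec:setup}

\paragraph{MC with ReLU sampling.} Let $\bM^\star\in\R^{n\times n}$ be a non-zero PSD matrix of rank at most $r$. We observe, without noise,
\begin{align}\label{eq:data}
\Omega=\{(i,j): m^\star_{ij}\ge0\}\qquad\text{and}\qquad \bY=\bM^\star_\Omega .
\end{align}
We call $(\Omega,\bY)$ the \emph{data} of $\bM^\star$. The data always include the diagonal. The estimator of \cite{LWHQB24} is $\bU\bU^T$, where $\bU$ solves
\begin{align}\label{eq:MC}
\min_{\bU\in\R^{n\times r}}\ \tfrac14\big\|(\bU\bU^T-\bM^\star)_\Omega\big\|_F^2 .
\end{align}

\paragraph{Minimax formulation.} We allow any function $\hM$ of the data as an estimator, with no limit on its running time or its rank. For $\kappa\in[1,\infty]$, let $\mathcal P(n,r,\kappa)$ be the set of non-zero $n\times n$ PSD matrices of rank at most $r$ and condition number at most $\kappa$. The \emph{recoverable fraction} is
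\begin{align}\label{eq:rho}
\rho(n,r,\kappa):=\sup_{\hM}\ \inf_{\bM^\star\in\mathcal P(n,r,\kappa)}\left(1-\frac{\|\hM-\bM^\star\|_F^2}{\|\bM^\star\|_F^2}\right).
\end{align}
Thus $1-\rho$ is the minimax relative squared error. Exact recovery corresponds to the value $1$, and the estimator $\hM=\bm 0$ achieves the value $0$. Zero filling, that is, $\hM=\bY$, guarantees
\[
\rho_0(n,r):=\inf_{\bM^\star\in\mathcal P(n,r,\infty)}\frac{\|\bM^\star_\Omega\|_F^2}{\|\bM^\star\|_F^2}\ \le\ \rho(n,r,\kappa).
\]

\section{Main Results}\label{sec:main}

Section~\ref{subsec:example} presents the hard family. Section~\ref{subsec:rate} gives the order of $\rho$, and Section~\ref{subsec:sharp} studies the leading constant.

\subsection{Nearly Orthogonal Matrices with the Same Data}\label{subsec:example}

\begin{theorem}\label{thm:example}
Let $L\ge3$ be an integer, let $q>2L$ be a prime, and let $n\ge q^4$. There are $n\times n$ PSD matrices $\bM_v$, indexed by $v\in\F_q^3$, with the following properties.
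\begin{itemize}
\item[(a)] They all have the same data $(\Omega,\bY)$.
\item[(b)] They all have the same eigenvalues, rank $r=q^3+(L-2)(q^2-q)$, and condition number $L(L+3)/2$. They are $2$-incoherent, and they are $1$-incoherent if $q^4$ divides $n$.
\item[(c)] Let $\oM$ be their average. For all $v\ne v'$,
\[
\langle\bM_v,\bM_{v'}\rangle\le\frac{20}{q}\|\bM_v\|_F^2
\qquad\text{and}\qquad
\|\oM\|_F^2\le\frac{5+42/L}{q}\|\bM_v\|_F^2 .
\]
\item[(d)] Suppose that $q^4$ divides $n$. Then the indicator matrix of $\Omega$ has all row sums equal to $(\frac12-\frac1{2q^2}+\frac1{q^3})n$, and its other eigenvalues have absolute value at most $n/q$. If also $n\ge rq^4$, then for almost every $\bU\in\R^{n\times r}$ the entries on this fixed set $\Omega$ determine $\bU\bU^T$ among PSD matrices of rank at most $r$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:example}. Taking $L=3$ gives condition number $9$ and $q\sim r^{1/3}$. Whichever $\bM_v$ is planted, a factor of every other $\bM_{v'}$ is a global minimizer of Problem \eqref{eq:MC}, and its relative squared error is at least $2-40/q$. Part (d) shows that the observed set is not defective in itself. The failure comes from its dependence on the matrix.

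Since the $\bM_v$ have equal norms, every matrix $\bX$ satisfies
\begin{align}\label{eq:bayes}
\frac1{q^3}\sum_v\frac{\|\bX-\bM_v\|_F^2}{\|\bM_v\|_F^2}\ \ge\ 1-\frac{\|\oM\|_F^2}{\|\bM_0\|_F^2}\ \ge\ 1-\frac{5+42/L}{q}.
\end{align}
By part (a), this bounds the error of every estimator, including randomized ones. It also applies to the positive-threshold sampling considered in \cite{LWHQB24}, whose observations are a function of the ReLU data.

\paragraph{How the example works.} Take $n=q^4$ and $1\ll L\ll q$, and rescale to unit diagonal. The rows fall into $q^3$ groups of size $q$. The block between two different groups is either constant and positive, with entries about $2/q^2$, or entirely negative. Almost all of the energy sits in a sparse set of entries of size about $-1/q$ inside the negative blocks. Permuting the indices within each group moves these entries but does not change the data. An estimator can therefore only spread their mass evenly over each negative block. Table~\ref{tab:energy} shows how this leads to the fraction $5/q$.

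\begin{table}[ht]
\centering
\caption{Energy per row in the example, to leading order.}\label{tab:energy}
\begin{tabular}{lcccc}
\toprule
 & Diagonal & Observed off-diagonal & Unobserved & Total\\
\midrule
$\bM_v$ & $1$ & $2$ & $q$ & $q$\\
$\oM$ & $1$ & $2$ & $2$ & $5$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Minimax Rate}\label{subsec:rate}

The example has the optimal order for every dimension and every rank.

\begin{theorem}\label{thm:rate}
Let $1\le r\le n$, $9\le\kappa\le\infty$, and $m=\min\{r^{1/3},n^{1/4}\}$. Then
\[
\frac1{3m}\ \le\ \rho_0(n,r)\ \le\ \rho(n,r,\kappa)\ \le\ \frac{40}{m}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The last inequality uses only $2$-incoherent matrices of condition number $9$, while the first uses no assumption beyond rank and positive semi-definiteness. Incoherence and conditioning thus change the recoverable fraction by at most a constant factor.

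\paragraph{Error of exact fits.} Under the assumptions of \cite[Theorem 1]{LWHQB24}, every exact PSD fit of rank at most $r$ equals $\bM^\star$. The next result gives what remains of this statement without those assumptions, when the fit is also required to have the correct signs.

\begin{proposition}\label{prop:fit}
Let $1\le r\le n$. If $\bM^\star\in\mathcal P(n,r,\infty)$ and a PSD matrix $\bM$ have the same data, then $\|\bM-\bM^\star\|_F^2\le2r^{1/4}\|\bM^\star\|_F^2$. Conversely, there are $\bM,\bM^\star\in\mathcal P(n,r,\infty)$ with the same data such that $\|\bM-\bM^\star\|_F^2\ge(r^{1/4}/38-1)\|\bM^\star\|_F^2$.
\end{proposition}

The proof is also in Appendix~\ref{app:rate}. In the worst case, solving Problem \eqref{eq:MC} to global optimality, even with sign constraints, is thus much worse than returning the zero matrix.

\subsection{The Sharp Constant}\label{subsec:sharp}

In this subsection $r\to\infty$, and all $o(1)$ terms are uniform in $n$ and in the matrix.

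\paragraph{The proposed estimator.} Algorithm~\ref{alg:1} first checks whether the observed energy is large compared with the squared trace. If so, zero filling is good enough. Otherwise it imputes the missing entries by a negative multiple of the square of the PSD part of $\bY$. It does not need to know $\kappa$.

\begin{algorithm}[ht]
\caption{Spectral imputation for MC with ReLU sampling}\label{alg:1}
\begin{algorithmic}
\STATE {\bfseries Input:} rank bound $r$, data $(\Omega,\bY)$
\IF{$\|\bY\|_F>100\,r^{-2/3}\tr\bY$}
\STATE Return $\hM=\bY$
\ELSE
\STATE Form $\bB$ from $\bY$ by replacing its negative eigenvalues with zero
\STATE Return $\hM=\bY-\dfrac{2}{\|\bY\|}\,(\bB^2)_{\Omega^c}$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
Suppose that $n\ge r^{4/3}$ and $9\le\kappa=o(r^{1/3})$. Then
\[
5-o(1)\ \le\ r^{1/3}\rho(n,r,\kappa)\ \le\ 5+\frac{42}{\lfloor\sqrt\kappa\rfloor}+o(1),
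\]
and Algorithm~\ref{alg:1} achieves the left-hand side. In particular, if $\kappa\to\infty$, however slowly, then
\[
\rho(n,r,\kappa)=(5+o(1))\,r^{-1/3}.
\]
\end{theorem}

\paragraph{Main technical ingredient.} Inequalities for the first and third moments of the entries give the order $r^{-1/3}$. For the constant we also need the following inequality, which involves triples of indices. Its right-hand side is affine in the unobserved part $\bN$, so it can be averaged over matrices with the same data.

\begin{lemma}\label{lem:triangle}
Let $\bA$ be PSD with trace one, and let $\bP=((a_{ij})_+)$ and $\bN=((a_{ij})_-)$. For every symmetric $\bB\succeq\bP$,
\[
\Big(\|\bN\|_F^2-\tfrac12\langle\bB,\bA\rangle\Big)^2\ \le\ \tfrac14\tr(\bB^3)+\tfrac34\tr(\bB^2\bN).
\]
\end{lemma}

\paragraph{Arbitrary condition numbers.} Averaging Lemma~\ref{lem:triangle} gives a nearly sharp constant with no spectral assumption. The lemma also gives the exact constant for zero filling.

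\begin{theorem}\label{thm:free}
Suppose that $n\ge r^{4/3}$. Then $\rho_0(n,r)=(2+o(1))\,r^{-1/3}$ and, for all sufficiently large $r$,
\[
4.4\ \le\ r^{1/3}\rho(n,r,\infty)\ \le\ 5+o(1).
\]
\end{theorem}

Lemma~\ref{lem:triangle} and Theorems~\ref{thm:sharp} and~\ref{thm:free} are proved in Appendix~\ref{app:sharp}. The upper bound on $\rho_0$ also follows from \cite{GS14}.

\section{Conclusions}\label{sec:concl}

We determined how much of a low-rank PSD matrix can be recovered from ReLU samples in the worst case. For large $n$ the answer is a fraction of order $r^{-1/3}$ of its energy, with leading constant $5$ over a wide range of condition numbers. Any extension of the guarantees of \cite{LWHQB24} must therefore use more than incoherence, bounded condition number, and a constant spectral gap of the observed set.

Our hard matrices are highly structured, so the results do not conflict with the good performance on Gaussian factors reported in \cite{LWHQB24}. Two constants remain open: the one for $\kappa=\infty$, which we expect to be $5$, and the one for fixed $\kappa$.

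\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Appendices~\ref{app:example}, \ref{app:rate}, and \ref{app:sharp} contain the proofs for Sections~\ref{subsec:example}, \ref{subsec:rate}, and \ref{subsec:sharp}, in that order.

\section{Proofs of Main Results}

\subsection{Proofs for Section~\ref{subsec:example}: Nearly Orthogonal Matrices with the Same Data}\label{app:example}

Let $\psi(t)=\exp(2\pi i t/q)$, and let $\chi$ be the quadratic character of $\F_q$, with $\chi(0)=0$. We use the standard facts \cite[Chapter 5]{LN97} that the Gauss sum $\mathfrak g=\sum_y\psi(y^2)$ satisfies, for $t\ne0$ and all $b$,
\begin{align}\label{eq:gauss}
\mathfrak g^2=\chi(-1)q,\qquad
\sum_y\psi(ty^2+by)=\chi(t)\,\mathfrak g\,\psi\Big(-\frac{b^2}{4t}\Big),\qquad
\sum_{y}\chi(y)\psi(by)=\chi(b)\,\mathfrak g .
\end{align}

For $f:\F_q^4\to\R$, put $\widehat f(x)=\sum_\xi f(\xi)\psi(\xi\cdot x)$. If $f$ is even, let $\bM[f]$ be the real symmetric matrix indexed by $\F_q^4$ whose $(x,y)$ entry is $q^{-4}\widehat f(x-y)$. The characters of $\F_q^4$ diagonalize all these matrices, and the eigenvalues of $\bM[f]$ are the values of $f$. In particular, $\langle\bM[f],\bM[f']\rangle=\sum_\xi f(\xi)f'(\xi)$.

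Write points of $\F_q^4$ as $x=(x',x_4)$ with $x'\in\F_q^3$. Define the non-degenerate ternary forms
\[
Q(\xi')=\xi_3^2-\xi_1\xi_2,\qquad D(x')=x_3^2-4x_1x_2 .
\]
The equation $\xi_1\xi_2=c$ has $q-1$ solutions if $c\ne0$ and $2q-1$ solutions if $c=0$. Summing over the third coordinate gives
\begin{align}\label{eq:count}
|\{Q=a\}|=|\{D=a\}|=q^2+q\chi(a)\qquad\text{for all }a\in\F_q .
\end{align}
Fix a non-square $k\in\F_q$. For $v\in\F_q^3$, let
\[
C_v=\{\xi: Q(\xi'-\xi_4v)=k\xi_4^2\},\qquad S=\{\xi:\xi_4=0,\ Q(\xi')=0\}.
\]
Every $C_v$ meets the hyperplane $\xi_4=0$ exactly in $S$. The Fourier transforms of these sets are classical, and we include the computation.

\begin{lemma}\label{lem:fourier}
For all $x\in\F_q^4$,
\begin{align}
\widehat{\one_{C_v}}(x)&=q^3\,\one\{x=0\}+q-q^2\,\one\{kD(x')=(x_4+v\cdot x')^2\},\label{eq:Chat}\\
\widehat{\one_S}(x)&=q^2\,\one\{x'=0\}+q\,\chi(D(x')).\label{eq:Shat}
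\end{align}
\end{lemma}

\begin{proof}
Let $t\ne0$. Summing over $\xi_1$ forces $\xi_2=x_1/t$, and the sum over $\xi_3$ is given by \eqref{eq:gauss}. Hence
\begin{align}\label{eq:ternary}
\sum_{\xi'}\psi\big(tQ(\xi')+\xi'\cdot x'\big)=q\,\chi(t)\,\mathfrak g\,\psi\Big(-\frac{D(x')}{4t}\Big).
\end{align}
Using $\one\{a=0\}=q^{-1}\sum_t\psi(ta)$, we obtain
\[
\widehat{\one_S}(x)=q^2\one\{x'=0\}+\mathfrak g\sum_{t\ne0}\chi(t)\psi\Big(-\frac{D(x')}{4t}\Big)=q^2\one\{x'=0\}+\mathfrak g^2\chi(-D(x')),
\]
which is \eqref{eq:Shat}. For $C_0$, the sum over $\xi_4$ multiplies \eqref{eq:ternary} by $\chi(-kt)\,\mathfrak g\,\psi(x_4^2/(4kt))$. Since $\chi(-k)\mathfrak g^2=-q$,
\[
\widehat{\one_{C_0}}(x)=q^3\one\{x=0\}-q\sum_{t\ne0}\psi\Big(\frac{x_4^2-kD(x')}{4kt}\Big).
\]
This is \eqref{eq:Chat} for $v=0$. The substitution $\xi'\mapsto\xi'+\xi_4v$ gives $\widehat{\one_{C_v}}(x)=\widehat{\one_{C_0}}(x',x_4+v\cdot x')$, and the general case follows.
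\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We take $n=q^4$ in Steps 1--4 and treat larger $n$ in Step 5.

\smallskip\noindent\emph{Step 1: construction.}
By \eqref{eq:Chat}, the transform of $\one_{C_v}$ depends on $v$ only where $x'\ne0$ and $\chi(D(x'))\le0$. We add two terms that make the transform negative on this whole region. A multiple of $\one_S$ handles $\chi(D(x'))=-1$, and a function $g$ handles $D(x')=0$.

To define $g$, let $w(t)=1-|t|/L$ for the residues of the integers $t$ with $|t|<L$, and let $w=0$ on the rest of $\F_q$. Let
\[
\phi(z)=\frac1{qL}\Big|\sum_{j=1}^L\psi(jz)\Big|^2
\]
be the Fej\'er kernel. Then $\phi\ge0$, $\phi(0)=L/q$, and $w(t)=\sum_z\phi(z)\psi(zt)$. In particular, $\sum_z\phi(z)=1$. Put
\[
g(\xi)=\one\{\xi_4=0\}\sum_{t\in\F_q}w(t)\,\one\{Q(\xi')=kt^2\}.
\]
Then $\widehat g(x)=\sum_z\phi(z)\widehat{\one_{C_0}}(x',z)$, so \eqref{eq:Chat} gives
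\begin{align}\label{eq:ghat}
\widehat g(x)=q-q^2\sum_{z:\,z^2=kD(x')}\phi(z)\qquad\text{for }x'\ne0 .
\end{align}
Define
\[
f_v=\one_{C_v}+\Big(1+\frac4L\Big)\one_S+\frac2L\,g,\qquad \bM_v=\bM[f_v].
\]
Each $f_v$ is even and non-negative, so $\bM_v$ is PSD.

\smallskip\noindent\emph{Step 2: proof of (a).}
We evaluate $\widehat{f_v}(x)$ using \eqref{eq:Chat}, \eqref{eq:Shat}, and \eqref{eq:ghat}.
\begin{itemize}
\item If $x'=0$, then $\widehat{f_v}(x)=(q^3-q^2)\one\{x_4=0\}+q+(1+4/L)q^2+(2/L)\widehat g(0)$. This is positive and does not depend on $v$.
\item If $\chi(D(x'))=1$, then $kD(x')$ is a non-square. Hence $\widehat{f_v}(x)=(2+6/L)q$.
\item If $\chi(D(x'))=-1$, then $\widehat{f_v}(x)/q\le1-(1+4/L)+2/L<0$.
\item If $x'\ne0$ and $D(x')=0$, then $\widehat{f_v}(x)/q\le1+(2/L)(1-L)<0$, because $L\ge3$.
\end{itemize}
So every $\bM_v$ has the observed set
\begin{align}\label{eq:mask}
\Omega=\{(x,y): x-y\in\mathcal O\},\qquad \mathcal O=\{x: x'=0\ \text{ or }\ \chi(D(x'))=1\},
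\end{align}
and its entries on $\Omega$ do not depend on $v$.

\smallskip\noindent\emph{Step 3: proof of (b) and (c).}
Since $q>2L$, the elements $kt^2$ for $t=1,\dots,L-1$ are distinct non-squares. By \eqref{eq:count}, the non-zero values of $f_v$ are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Set & Size & Value of $f_v$\\
\midrule
$C_v\setminus S$ & $(q-1)(q^2-q)$ & $1$\\
$S$ & $q^2$ & $2+6/L$\\
$\{\xi_4=0,\ Q(\xi')=kt^2\}$, $1\le t<L$ & $q^2-q$ each & $(4/L)(1-t/L)$\\
\bottomrule
\end{tabular}
\end{center}
The sizes add up to $q^3+(L-2)(q^2-q)$. The ratio of the extreme values is $(2+6/L)/(4/L^2)=L(L+3)/2$. The projection onto the range of $\bM_v$ is $\bM[\one\{f_v>0\}]$, which has constant diagonal. This proves (b).

On the hyperplane $\xi_4=0$, the function $f_v$ does not depend on $v$. Let $b$ be the sum of its squares there. Using $\sum_{t=1}^{L-1}(1-t/L)^2\le L/3$ and $L\ge3$,
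\[
4q^2\le b\le\Big(\big(2+\tfrac6L\big)^2+\tfrac{16}{3L}\Big)q^2\le\Big(4+\frac{42}L\Big)q^2 .
\]
Thus $\|\bM_v\|_F^2=b+q(q-1)^2\ge q^3$. By \eqref{eq:count}, a point $\xi$ with $\xi_4\ne0$ lies in $C_v$ for exactly $q^2-q$ of the $q^3$ vectors $v$. The average of $f_v(\xi)$ over $v$ is therefore at most $1/q$, and
\[
\|\oM\|_F^2\le b+q^4\cdot q^{-2}\le(5+42/L)\,q^2 .
\]

Now let $v\ne v'$ and fix $\xi_4\ne0$. Subtracting the equations of $C_v$ and $C_{v'}$ confines $\xi'$ to an affine plane, because $Q$ is non-degenerate. A non-degenerate ternary form does not vanish on a two-dimensional subspace. Hence the equation of $C_v$ restricts to a non-zero quadratic polynomial on this plane, and it has at most $2q$ zeros there. It follows that $\langle\bM_v,\bM_{v'}\rangle\le b+2q^2\le20q^2$. This proves (c).

\smallskip\noindent\emph{Step 4: the spectrum of $\Omega$.}
By \eqref{eq:count} and \eqref{eq:mask}, each row of $\Omega$ has $|\mathcal O|=q+q^2(q^2-1)/2$ elements. The other eigenvalues of its indicator matrix are $\widehat{\one_{\mathcal O}}(\xi)$ for $\xi\ne0$. They vanish if $\xi_4\ne0$. For the remaining $\xi$, write
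\[
\one_{\mathcal O}(x)=\one\{x'=0\}+\tfrac12\big(1+\chi(D(x'))-\one\{D(x')=0\}\big).
\]
Fourier inversion of \eqref{eq:Shat} on $\F_q^3$ gives $\sum_{x'}\chi(D(x'))\psi(\xi'\cdot x')=q^2\one\{Q(\xi')=0\}-q$. Also $|\{D=0\}|=q^2$. Therefore, for $\xi_4=0$ and $\xi'\ne0$,
\[
|\widehat{\one_{\mathcal O}}(\xi)|\le q\Big(1+\frac{q^2-q}2+\frac{q^2}2\Big)\le q^3 .
\]
Since $q^3<|\mathcal O|$, the graph $\Omega$ is connected.

\smallskip\noindent\emph{Step 5: larger $n$.}
Partition $\{1,\dots,n\}$ into sets $I_x$, $x\in\F_q^4$, each of size at least $\lfloor n/q^4\rfloor\ge n/(2q^4)$. Let $\bm E$ be the $n\times q^4$ matrix with orthonormal columns $|I_x|^{-1/2}\one_{I_x}$, and replace $\bM_v$ by $\bm E\bM_v\bm E^T$. Each entry becomes a constant block of the same sign. Non-zero eigenvalues and inner products are unchanged. The projection onto the range has diagonal entries $r/(q^4|I_x|)\le2r/n$, and these equal $r/n$ if $q^4$ divides $n$. In that case the new indicator matrix is the Kronecker product of the old one with an all-ones matrix. This proves (a), (b), (c), and the first claim of (d).

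Finally, let $n\ge rq^4$. For almost every $\bU\in\R^{n\times r}$, each block $\bU_x$ of rows indexed by $I_x$ has rank $r$. We then argue as in \cite{LWHQB24}. Suppose that $\bm W\in\R^{n\times r}$ and that $\bm W\bm W^T$ agrees with $\bU\bU^T$ on $\Omega$. The diagonal blocks are observed, so $\bm W_x=\bU_x\bm O_x$ for orthogonal matrices $\bm O_x$. An observed block $I_x\times I_y$ gives $\bm O_x\bm O_y^T=\bm I$. By connectivity all $\bm O_x$ are equal, and hence $\bm W\bm W^T=\bU\bU^T$.
\end{proof}

\subsection{Proofs for Section~\ref{subsec:rate}: The Minimax Rate}\label{app:rate}

We first fix notation for the rest of the paper. The trace of $\bM^\star$ is observed, so we may work with $\bA=\bM^\star/\tr\bM^\star$. A zero diagonal entry forces a zero row and column, which we discard. Put
\[
u_i=\sqrt{a_{ii}}>0,\qquad t_{ij}=\frac{a_{ij}}{u_iu_j}\in[-1,1].
\]
Then $\bu$ is a unit vector and $\bT=(t_{ij})$ is PSD with unit diagonal. Write $\bA=\bP-\bN$ as in Lemma~\ref{lem:triangle}, and define
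\[
\bR=\big(u_iu_j(t_{ij})_+^2\big),\qquad \bV=\bP-\bR .
\]
Both matrices are entrywise between $\bm 0$ and $\bP$. Let $t$ be the random variable that equals $t_{ij}$ with probability $u_i^2u_j^2$, and put
\[
e=\|\bA\|_F^2=\E t^2,\qquad p=\|\bP\|_F^2=\E t_+^2,\qquad s=\E t_+^3 .
\]
The quantities $\bu,\bR,\bV,p,s$ are determined by $\bP$. Since $\tr\bA=1$ and $\bA$ has rank at most $r$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:trivial}
1/r\le e\le1\qquad\text{and}\qquad p\ge\sum_ia_{ii}^2\ge1/n .
\end{align}

\begin{lemma}\label{lem:moments}
For a PSD matrix $\bA$ of trace one and any rank, the following hold.
\begin{itemize}
\item[(a)] $(e-p)^2\le s\,\bu^T\bN\bu\le s\|\bP\|$.
\item[(b)] $\|\bN\|_F^2=e-p\le p^{3/4}$, and hence $e\le2p^{3/4}$.
\item[(c)] $\|\bV\|_F^2+s\le p$.
\item[(d)] $\|\bR\|\le\|\bA\|$.
\end{itemize}
\end{lemma}

\begin{proof}
By the Schur product theorem, $\bT\circ\bT\circ\bT$ is PSD. Hence $\E t^3\ge0$, that is, $\E t_-^3\le s$. The Cauchy--Schwarz inequality gives
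\[
(e-p)^2=(\E t_-^2)^2\le\E t_-^3\cdot\E t_-\le s\,\bu^T\bN\bu .
\]
Since $\bN\preceq\bP$, this proves (a). Part (b) follows from $s\le p\le1$ and $\|\bP\|\le\sqrt p$. For (c),
\[
\|\bV\|_F^2=\E\, t_+^2(1-t_+)^2\le\E\, t_+^2(1-t_+)=p-s .
\]
For (d), we have $\bm0\le\bR\le\bA\circ\bT$ entrywise, so $\|\bR\|\le\|\bA\circ\bT\|$. The Schur product theorem gives $\bm 0\preceq\bA\circ\bT\preceq\|\bA\|\,\bm I\circ\bT=\|\bA\|\,\bm I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:moments}(b), $e/p\le1+p^{-1/4}$. By \eqref{eq:trivial}, $p^{-1/4}\le n^{1/4}$. From $1/r\le e\le2p^{3/4}$ we also get $p^{-1/4}\le(2r)^{1/3}$. Hence $e/p\le1+2^{1/3}m\le3m$, which is the bound on $\rho_0$.

The upper bound is trivial if $m\le40$. Otherwise, Bertrand's postulate gives a prime $q$ with $(m-1)/2<q\le m-1$. Apply Theorem~\ref{thm:example} with $L=3$. We have $q^4\le n$, and the matrices have rank at most $(q+1)^3\le r$ and condition number $9$. By \eqref{eq:bayes}, $\rho(n,r,\kappa)\le19/q\le40/m$.
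\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
The two matrices have the same trace. After normalization they are $\bP-\bN$ and $\bP-\bN'$, where $\bN$ and $\bN'$ are entrywise non-negative. Let $e$ be the energy of the normalized $\bM^\star$. Applying Lemma~\ref{lem:moments}(b) to both matrices gives
\[
\|\bN-\bN'\|_F^2\le\|\bN\|_F^2+\|\bN'\|_F^2\le2p^{3/4}\le2e^{3/4}\le2r^{1/4}e .
\]

The converse is trivial if $r^{1/4}\le38$. Otherwise, choose a prime $q$ with $r^{1/4}/2<q\le r^{1/4}$, and apply Theorem~\ref{thm:example} with $L=3$. The average $\bM^\star=\oM$ has the same data as every $\bM_v$. By construction, all these matrices have rank at most $q^4\le r$. The average of $\|\bM_v-\oM\|_F^2$ over $v$ is $\|\bM_0\|_F^2-\|\oM\|_F^2\ge(q/19-1)\|\oM\|_F^2$. So some $\bM=\bM_v$ has the required property.
\end{proof}

\subsection{Proofs for Section~\ref{subsec:sharp}: The Sharp Constant}\label{app:sharp}

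\subsubsection{Proof of Lemma~\ref{lem:triangle}}

\begin{proof}
Let $\bX=\bN+\bB/2$. Since $\bP$ and $\bN$ have disjoint supports, $-\langle\bX,\bA\rangle=\|\bN\|_F^2-\frac12\langle\bB,\bA\rangle$. By the Cauchy--Schwarz inequality, $\tr\bA=1$, and $\bA\preceq\bB-\bN$,
\[
\langle\bX,\bA\rangle^2=\langle\bX\bA^{1/2},\bA^{1/2}\rangle^2\le\tr(\bX^2\bA)\le\tr\big(\bX^2(\bB-\bN)\big).
\]
When the last trace is expanded, the terms $\tr(\bB\bN^2)$ cancel:
\[
\tr\big(\bX^2(\bB-\bN)\big)=\tfrac14\tr(\bB^3)+\tfrac34\tr(\bB^2\bN)-\tr(\bN^3).
\]
Finally, $\tr(\bN^3)\ge0$ because $\bN$ is entrywise non-negative.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sharp}}

We begin with two observations that are also used for Theorem~\ref{thm:free}. First, Lemma~\ref{lem:moments}(b) shows that
\begin{align}\label{eq:easy}
p>10^4r^{-4/3}\quad\Longrightarrow\quad p/e\ge p^{1/4}/2>5r^{-1/3}.
\end{align}

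Second, suppose that $p=O(r^{-4/3})$. Then $p=o(e)$ by \eqref{eq:trivial}. Let $\bB$ be either $\bP$ or the matrix obtained from $\bP$ by replacing its negative eigenvalues with zero. In both cases $\bB\succeq\bP$, $|\langle\bB,\bA\rangle|\le\sqrt{pe}=o(e)$, and $\tr(\bB^2\bN)\le\tr(\bB^2\bP)=\tr(\bB^3)$. Lemmas~\ref{lem:triangle} and~\ref{lem:moments}(a) therefore give
\begin{align}
(1-o(1))\,e^2&\le\tfrac14\tr(\bB^3)+\tfrac34\tr(\bB^2\bN)\le\tr(\bB^3),\label{eq:tri}\\
(1-o(1))\,e^2&\le s\,\bu^T\bN\bu\le s\|\bP\| .\label{eq:mom}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For the upper bound, let $L=\min\{\lfloor\sqrt\kappa\rfloor,\lfloor r^{1/6}\rfloor\}$, and let $q$ be the largest prime with $q+L\le r^{1/3}$. By the prime number theorem, $q=(1-o(1))r^{1/3}$. For large $r$ we have $L\ge3$, $q>2L$, and $q^4\le n$. The matrices of Theorem~\ref{thm:example} have rank at most $(q+L)^3\le r$ and condition number at most $L^2\le\kappa$. Now \eqref{eq:bayes} gives the claim.

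For the lower bound, we analyze Algorithm~\ref{alg:1}, which commutes with scaling. Its first branch is covered by \eqref{eq:easy}, so suppose that $p\le10^4r^{-4/3}$. Let $\bB$ be the matrix formed by the algorithm from $\bY=\bP$, and put
\[
\lambda=\|\bP\|,\qquad\tau=\tr(\bB^3),\qquad\bG=\frac2\lambda\bB^2 .
\]
By the Perron--Frobenius theorem, $\lambda$ is the largest eigenvalue of $\bP$, and hence of $\bB$. Thus
\begin{align}\label{eq:G}
\lambda^3\le\tau,\qquad\langle\bG,\bP\rangle=\frac{2\tau}\lambda,\qquad\|\bG\|_F^2\le\frac{4\tau}\lambda,\qquad\tr\bG\le\frac{2p}\lambda .
\end{align}
The output is $\bP-\bG_{\Omega^c}$, and the energy it recovers is
\[
\Gamma:=e-\|\bG_{\Omega^c}-\bN\|_F^2=p+\|\bG_\Omega\|_F^2+2\langle\bG,\bN\rangle-\|\bG\|_F^2 .
\]
The matrix $\bV$ is supported on $\Omega$, so $\|\bV\|_F^2+\|\bG_\Omega\|_F^2\ge2\langle\bG,\bV\rangle$. Together with Lemma~\ref{lem:moments}(c), this yields
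\[
\Gamma\ge s+2\langle\bG,\bV+\bN\rangle-\|\bG\|_F^2 .
\]
We have $\bV+\bN=2\bP-\bA-\bR$. Since $\bG$ is PSD, Lemma~\ref{lem:moments}(d) gives $\langle\bG,\bA+\bR\rangle\le2\|\bA\|\tr\bG$. Substituting \eqref{eq:G},
\[
\Gamma\ge\frac{s\lambda+4\tau-8p\|\bA\|}{\lambda}.
\]

Because $\tr\bA=1$, the energy $e$ is at least the smallest non-zero eigenvalue of $\bA$. Hence $\|\bA\|\le\kappa e$, and $p\|\bA\|\le10^4\kappa r^{-1/3}e^2=o(e^2)$. By \eqref{eq:tri} and \eqref{eq:mom}, there is $z=(1-o(1))e$ such that $\tau\ge z^2$ and $s\lambda-8p\|\bA\|\ge z^2$. Using $\lambda\le\tau^{1/3}$,
\[
\Gamma\ge z^2\tau^{-1/3}+4\tau^{2/3}\ge5z^{4/3},
\]
where the last step holds because the middle expression increases in $\tau$ for $\tau\ge z^2/8$. Since $e\ge1/r$, we conclude that $\Gamma/e\ge(5-o(1))r^{-1/3}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:free}}

Without a bound on the condition number, $\|\bR\|$ need not be small. The next lemma makes it small by deleting rows of small total trace.

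\begin{lemma}\label{lem:trim}
Suppose that $\bA$ has rank at most $r$ and that $p\le10^4r^{-4/3}$. There is an index set $I$, determined by $\bP$ and $r$, such that the principal submatrix $\bA_I$ satisfies
\[
\tr\bA_I=1-o(1),\qquad\|\bA_I\|_F=(1-o(1))\|\bA\|_F,\qquad\|\bR_I\|_{S_3}=o(r^{-2/3}).
\]
\end{lemma}

\begin{proof}
Let $I=\{i:(\bR\bu)_i\le u_i/r\}$, and let $J$ be its complement. Then
\[
\tr\bA_J=\sum_{i\in J}u_i^2\le r\,\bu^T\bR\bu=rp=O(r^{-1/3}).
\]
If $J$ is non-empty, applying Lemma~\ref{lem:moments}(b) to $\bA_J/\tr\bA_J$ gives
\[
\|\bA_J\|_F^2\le2(\tr\bA_J)^{1/2}p^{3/4}=O(r^{-7/6})=o(e).
\]
Write $\bA=\bU\bU^T$, and let $\bU_I$ and $\bU_J$ be the two blocks of rows. From $\bU^T\bU=\bU_I^T\bU_I+\bU_J^T\bU_J$ we get $\|\bA\|_F\le\|\bA_I\|_F+\|\bA_J\|_F$, which proves the second claim.

The matrix $\bR_I$ is symmetric and entrywise non-negative, and $\bR_I\bu_I\le\bu_I/r$ entrywise with $\bu_I>0$. Hence $\|\bR_I\|\le1/r$, and $\|\bR_I\|_{S_3}^3\le\|\bR_I\|\,\|\bR_I\|_F^2\le p/r=O(r^{-7/3})$.
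\end{proof}

Replacing $\bA$ by $\bA_I/\tr\bA_I$ replaces $\bP$ and $\bR$ by $\bP_I/\tr\bA_I$ and $\bR_I/\tr\bA_I$. We call this operation \emph{trimming}. It changes $e$ by a factor $1+o(1)$, increases $p$ by at most a factor $1+o(1)$, and does not increase the rank. So \eqref{eq:tri} and \eqref{eq:mom} hold after trimming, and in addition
\begin{align}\label{eq:R}
\|\bR\|_{S_3}=o(r^{-2/3}).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{Step 1: upper bounds.}
The upper bound on $\rho(n,r,\infty)$ follows from Theorem~\ref{thm:sharp} with $\kappa=r^{1/6}$, since $\rho$ is non-increasing in $\kappa$.

For $\rho_0$, let $q$ be the largest prime with $q^3\le r$. The projection $\bM[\one_{C_0}]$ has rank and energy $q^3-q^2+q$. By \eqref{eq:Chat}, its diagonal entries are at most $1/q$ and its other positive entries equal $q^{-3}$. Its observed energy is thus at most $q^4q^{-2}+q^8q^{-6}=2q^2$. After the enlargement in Step 5 of the proof of Theorem~\ref{thm:example}, this gives $\rho_0(n,r)\le2/(q-1)=(2+o(1))r^{-1/3}$.

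\smallskip\noindent\emph{Step 2: the lower bound on $\rho_0$.}
By \eqref{eq:easy} we may assume that $p\le10^4r^{-4/3}$, and then that $\bA$ is trimmed. Let $\ell=\|\bP\|_{S_3}$. By \eqref{eq:tri} with $\bB=\bP$ and by \eqref{eq:mom}, there is $z=(1-o(1))e$ such that $\ell^3\ge z^2$ and $s\ell\ge z^2$. By \eqref{eq:R}, $\|\bV\|_F\ge\ell-\|\bR\|_{S_3}=(1-o(1))\ell$. Lemma~\ref{lem:moments}(c) now gives
\[
p\ge(1-o(1))\big(\ell^2+z^2/\ell\big)\ge(2-o(1))\,z^{4/3},
\]
because $\ell^2+z^2/\ell$ increases for $\ell^3\ge z^2/2$. Hence $p/e\ge(2-o(1))r^{-1/3}$.

\smallskip\noindent\emph{Step 3: reduction to averages.}
It remains to prove that $\rho(n,r,\infty)\ge4.4r^{-1/3}$. If $p>10^4r^{-4/3}$, we use zero filling and \eqref{eq:easy}. Otherwise, let $\mathcal F$ be the compact set of PSD matrices of rank at most $r$ whose entrywise positive part is $\bP$. Let $(\bX,y)$ minimize $\|\bX\|_F^2/y$ over the convex hull of $\{(\bA,\|\bA\|_F^2):\bA\in\mathcal F\}$, and call the minimum $c$.

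For each $\bA\in\mathcal F$, the derivative of the objective in the direction $(\bA-\bX,\ \|\bA\|_F^2-y)$ is non-negative. This says that $2\langle\bX,\bA-\bX\rangle\ge c\,(\|\bA\|_F^2-y)$. Since $cy=\|\bX\|_F^2$, it is equivalent to
\[
\|\bA\|_F^2-\|\bX-\bA\|_F^2\ge c\,\|\bA\|_F^2 .
\]
The matrix $\bX$ depends only on the data and $r$, so it is an estimator, and it recovers the fraction $c$. It therefore suffices to prove that every finitely supported random matrix $\bA\in\mathcal F$ satisfies
\begin{align}\label{eq:goal}
\|\E\bA\|_F^2\ge(4.45-o(1))\,r^{-1/3}\,\E\|\bA\|_F^2 .
\end{align}
From now on $\E$ refers to this distribution. The set $I$ in Lemma~\ref{lem:trim} and the number $\tr\bA_I$ are the same for all $\bA\in\mathcal F$. Trimming thus increases $\|\E\bA\|_F$ by at most a factor $1+o(1)$, and we may assume that all the matrices are trimmed.

\smallskip\noindent\emph{Step 4: a Schatten norm bound.}
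Only $\bN$ is random. Let $\oN=\E\bN$, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$, and let $\bZ=\bP+\oN$. We average \eqref{eq:tri} with $\bB=\bP$ and \eqref{eq:mom}, and we use $\E e^2\ge(\E e)^2$. This gives $z=(1-o(1))\E e$ such that
\begin{align}\label{eq:avg}
z^2\le s\nu_1,\qquad 4z^2\le\tr(\bP^3)+3\tr(\bP^2\oN)=\tr(\bZ^3)-\tr\big(\oN^2(3\bZ-2\oN)\big).
\end{align}
In particular $\nu_1>0$.

Let $\zeta_i$ be the diagonal entries of $\bZ$ in an orthonormal eigenbasis of $\oN$. Since $\bZ-2\oN=\E\bA$ is PSD, we have $\zeta_i\ge2\nu_i$. The last trace in \eqref{eq:avg} equals $\sum_ih_i$, where $h_i=\nu_i^2(3\zeta_i-2\nu_i)$. We bound these terms as follows.
\begin{itemize}
\item For $i=1$, we have $h_1\ge4\nu_1^3$.
\item If $\zeta_i\ge0$, then $3\zeta_i-2\nu_i\ge2\zeta_i\ge0$, so $h_i\ge0$.
\item If $\zeta_i<0$, then $\nu_i<0$ and $\zeta_i^3-h_i=(\zeta_i-\nu_i)^2(\zeta_i+2\nu_i)\le0$, so $h_i\ge\zeta_i^3$.
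\end{itemize}
Let $\lambda_i$ be the eigenvalues of $\bZ$. The function $x\mapsto x_-^3$ is convex, so $\sum_i(\zeta_i)_-^3\le\sum_i(\lambda_i)_-^3$. Therefore \eqref{eq:avg} implies
\begin{align}\label{eq:S3}
4z^2+4\nu_1^3\le\sum_i\lambda_i^3+\sum_i(\lambda_i)_-^3=\sum_i(\lambda_i)_+^3\le\|\bZ\|_{S_3}^3 .
\end{align}

\smallskip\noindent\emph{Step 5: conclusion.}
Since $z\ge(1-o(1))/r$, it follows from \eqref{eq:R} and \eqref{eq:S3} that
\[
\|\bV+\oN\|_F\ge\|\bZ\|_{S_3}-\|\bR\|_{S_3}=(1-o(1))\|\bZ\|_{S_3}.
\]
The matrix $\oN$ vanishes on the support of $\bP$, which contains the support of $\bV$. By Lemma~\ref{lem:moments}(c), \eqref{eq:avg}, and \eqref{eq:S3},
\[
\|\E\bA\|_F^2=p+\|\oN\|_F^2\ge\|\bV+\oN\|_F^2+s\ge(1-o(1))\,z^{4/3}\Big((4+4a^3)^{2/3}+\frac1a\Big),
\]
where $a=\nu_1z^{-2/3}>0$.

H\"older's inequality gives $1+\frac23a^2\le(35/27)^{1/3}(1+a^3)^{2/3}$. As $(16\cdot27/35)^{1/3}>2.3$, we get $(4+4a^3)^{2/3}\ge2.3+1.5a^2$. By the AM--GM inequality, $1.5a^2+1/a\ge3(3/8)^{1/3}>2.15$. So $(4+4a^3)^{2/3}+1/a>4.45$. Finally, $z^{4/3}\ge(1-o(1))r^{-1/3}\E e$ because $\E e\ge1/r$. This proves \eqref{eq:goal} and completes the proof.
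\end{proof}

\end{document}
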